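# Single-index regression with non-Gaussian autoregressive covariates: spectral recovery of the index and oracle rates for local linear *k*NN estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast estimators of the direction in a high-dimensional single-index model usually require a Gaussian or elliptical design, a known score function, or a monotone link. We show that serial dependence can replace these requirements. The covariates follow $X_t=\rho X_{t-1}+\eta_t$ in a Hilbert space, with an unknown scalar $\rho\in(0,1)$ and centered i.i.d. sub-Gaussian innovations whose law is otherwise arbitrary and unknown. Suppose that a bounded transform of the response has a smooth regression function, or that the index innovation has a density of bounded variation. Suppose also that the autocovariances of this transform do not decay superexponentially. Then, for any $\epsilon>0$, a singular value decomposition recovers a $d$-dimensional index at the rate $((d+\log n)/n)^{1/2-\epsilon}$. For a sufficiently regular functional index, and under standard local conditions, the resulting fixed-bandwidth and *k*NN local linear estimators attain the known-index almost complete rate $(\log n/n)^{2/5}$. We also show that a loss relative to root-$n$ can be unavoidable, and that without a nondegeneracy condition low-degree tests can require any prescribed power of $d$ observations.

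**Keywords:** functional data; single-index model; Stein identity; local linear estimation; *k*NN method; almost complete convergence

**Mathematics Subject Classification:** 62G08, 62G20, 62M10, 62R10

## 1. Introduction

Nonparametric regression on a functional covariate depends on the semi-metric that defines neighborhoods [1]. In the single-index model $Y=m(\langle\theta,X\rangle)+\varepsilon$, the appropriate choice is $|\langle\theta,x-x'\rangle|$. It reduces local linear smoothing [2] and $k$-nearest neighbor (*k*NN) smoothing [3] to one dimension.

Bouabsa and Aljeddani [4] study these estimators under dependence, with $\theta$ known. Their simulations use a Gaussian autoregression with one coefficient $\rho$ common to all coordinates. When $\theta$ is unknown they substitute a principal component semi-metric, and they note that it may miss the relevant direction. This leaves the question of whether the oracle semi-metric can be learned efficiently, and how dependence affects that task.

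Existing methods each have a cost. Least squares applies to general designs, including functional and mixing ones [5, 6], but is nonconvex. Average derivative methods [7, 8] start by smoothing in the full covariate space. Linear and inverse regression are fast, but rely on Gaussianity, a linearity condition or a known score function [9–12]. Isotonic methods allow general designs but need a monotone link [13]. Even for independent Gaussian covariates in $\mathbb R^d$, there are smooth links for which statistical query algorithms and low-degree tests need any prescribed power of $d$ observations [14]; see [15] for spherically symmetric designs.

Temporal correlation is known to help in learning Boolean functions from random walks [16, 17], where the law of the inputs is known. Lagged inverse regression has also been used for multivariate time series [18].

In this paper, we keep the autoregression of [4] and allow any centered sub-Gaussian innovation law. The law may be discrete or asymmetric, and its coordinates may be nonlinear functions of one another. Our starting point is that an explicit linear filter of the covariate series satisfies Stein's Gaussian identity up to any chosen order, whatever that law may be. The construction combines the cumulant expansion of Stein's identity [19] with Richardson extrapolation across lags. We obtain three results.

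- Under a smoothness and a nondegeneracy condition, a spectral estimator recovers the index to any fixed accuracy from $O(d)$ observations (Theorem 3.1). With smoothness of all orders, nondegeneracy holds whenever the autocovariances of the transformed responses are not superexponentially small.
- If the index is well approximated in the chosen basis, local linear smoothing along the estimated index attains the known-index rate under the usual local conditions (Theorem 4.1).
- The exponent in Theorem 3.1 is optimal when the average derivative is nonzero, $d=2$ and $\rho\le1/4$ (Theorem 5.1). Without nondegeneracy, the problem can be hard for low-degree tests at every $\rho$ (Theorem 5.2).

To our knowledge, no earlier polynomial-time method has a sample size guarantee linear in $d$ for non-monotone links and unknown designs of this generality.

Section 2 gives the assumptions. Section 3 treats the index and Section 4 the local linear estimators. Section 5 contains the lower bounds, and Sections 6 and 7 discuss the results.

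## 2. Notation and assumptions

### 2.1. Almost complete convergence

We write $V_n=O_{\rm a.co.}(v_n)$ if $\sum_n\mathbb P(|V_n|>Cv_n)<\infty$ for some $C$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm of a vector and the operator norm of a matrix. Positive constants $c,C$ may change from line to line.

### 2.2. Model and basic quantities

Let $\mathcal H$ be a separable real Hilbert space. Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d., centered and square integrable in $\mathcal H$, and let $(\varepsilon_t)$ be i.i.d. and independent of $(\eta_t)$. We observe $(X_t,Y_t)$, $1\le t\le n$, from the stationary model

$$X_t=\rho X_{t-1}+\eta_t,\qquad Z_t=\langle\theta,X_t\rangle,\qquad Y_t=m(Z_t)+\varepsilon_t,\tag{2.1}$$

where $0<\rho<1$ and $m$ is measurable. Put

$$\|u\|_*^2=\mathbb E\langle u,X_0\rangle^2,\qquad e_t=\langle\theta,\eta_t\rangle,\qquad \mathcal F_t=\sigma(\eta_s,\varepsilon_s:s\le t).$$

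We normalize $\|\theta\|_*=1$ and write $Z$ for a copy of $Z_0$.

Fix a measurable $f:\mathbb R\to[-1,1]$, for example $\tanh$, and define

$$T_t=f(Y_t),\qquad \phi(z)=\mathbb Ef(m(z)+\varepsilon_0),\qquad W_\ell=\sum_{s=0}^{\ell-1}\rho^se_{-s},\qquad \phi_\ell(y)=\mathbb E\phi(y+W_\ell).$$

For $\ell\ge1$,

$$\mathbb E[T_{t+\ell}\mid\mathcal F_t]=\phi_\ell(\rho^\ell Z_t).\tag{2.2}$$

The Appell polynomials of $Z$ (see, e.g., [20]) are the monic polynomials defined by

$$\sum_{j\ge0}A_j(z)\frac{y^j}{j!}=\frac{e^{yz}}{\mathbb Ee^{yZ}}.$$

Let $\kappa_j$ be the $j$th cumulant of $Z$, and set

$$\Lambda(y)=\mathbb E\phi(Z+y),\qquad\lambda_j=\Lambda^{(j)}(0),\qquad\mu_j=\mathbb E[T_0A_j(Z_0)].$$

Lemma 3.2 shows that the derivatives we use exist. For smooth $\phi$, $\lambda_j$ is the average derivative $\mathbb E\phi^{(j)}(Z)$.

**Remark 2.1.** Every projection $(\langle u,X_t\rangle)_t$ is associated, hence quasi-associated [21], although it need not be strongly mixing [22]. We do not use the covariance inequality (2.1) of [4]. As written, it has no factor depending on the sizes of the index sets, and for a stationary sequence with coefficients tending to zero it forces independence. Indeed, take bounded Lipschitz functions $g_1,g_2$ of disjoint finite blocks, and sum $N$ widely spaced translates of each. The Lipschitz constants are unchanged, while the covariance of the sums tends to $N\operatorname{Cov}(g_1,g_2)$ as the spacing grows. Thus $\operatorname{Cov}(g_1,g_2)=0$.

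### 2.3. Assumptions for index estimation

Fix an integer $p\ge1$, the order of the procedure.

**(H1) Tails.** For all $u\in\mathcal H$, $\ \mathbb Ee^{\langle u,\eta_0\rangle}\le\exp\{L^2\,\mathbb E\langle u,\eta_0\rangle^2/2\}$.

**(H2) Smoothness.** Either (a) $\phi$ has $p+1$ continuous derivatives, all bounded by $B$, or (b) $e_0$ has a density whose total variation is at most $B$.

**(H3) Nondegeneracy.** For some $\nu\in\{1,\dots,p\}$ and $\sigma>0$,

$$|\lambda_\nu|\big(\mathbf 1_{\{\nu=1\}}+|\kappa_\nu|+|\mu_\nu|\big)\ge\sigma .$$

**Commentary on the assumptions.**

- (H1) is the only restriction on the innovations outside the direction $\theta$. It passes, with the same $L$, to linear combinations of innovations.
- (H2)(a) allows discrete innovations, while (H2)(b) allows every measurable link.
- (H3) concerns only the scalar pair $(Z,Y)$. Sufficient conditions follow.

**Proposition 2.1.** *Assume (H1). Suppose that $\phi$ has bounded derivatives of every order, or that $e_0$ has a density of bounded variation. In each of the following cases, there is a $\nu$ such that (H2) and (H3) hold for all $p\ge\nu$.*

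1. *$\limsup_{\ell\to\infty}|\operatorname{Cov}(T_0,T_\ell)|^{1/\ell}>0$.*
2. *$\lambda_1\ne0$ or $\lambda_2\ne0$.*
3. *$\phi$ is not a.e. constant and $e_0$ is Gaussian.*
4. *$\phi$ is not a.e. constant, $e_0$ has a nondegenerate independent Gaussian summand, its characteristic function has no real zero, and none of its cumulants of order at least two vanishes.*

*Proof.* Assumption (H2) holds for every $p$. By (2.2) and Lemma 3.2,

$$\operatorname{Cov}(T_0,T_\ell)=\sum_{j=1}^p\frac{\lambda_j\mu_j}{j!}\rho^{\ell j}+O(\rho^{\ell(p+1)})$$

for every $p$. If all the products $\lambda_j\mu_j$, $j\ge1$, vanished, the limit superior in case 1 would be zero.

Case 2 follows from $\kappa_2=1$. In case 3, the $A_j$ are the Hermite polynomials, $\lambda_j=\mu_j$, and completeness gives $\mu_j\ne0$ for some $j\ge1$.

In case 4, $\Lambda$ is real analytic. The characteristic function of $Z$ has no real zero, so $\Lambda$ is nonconstant by Wiener's Tauberian theorem. Hence some $\lambda_\nu\ne0$. If $\nu\ge2$, then $\kappa_\nu=\kappa_\nu(e_0)/(1-\rho^\nu)\ne0$. ∎

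If $f$ is strictly increasing, $\phi$ is a.e. constant only when $m$ is.

## 3. Main result: recovery of the index

Let $\mathcal H_d$ be a deterministic $d$-dimensional subspace on which $\|\cdot\|_*$ is a norm, with basis $u_1,\dots,u_d$. Put $\mathbf x_t=(\langle u_j,X_t\rangle)_{j\le d}$, and identify $v\in\mathbb R^d$ with $\sum_jv_ju_j$. Let $\theta_d$ be the $\|\cdot\|_*$-projection of $\theta$ onto $\mathcal H_d$, and set

$$b_d=\|\theta-\theta_d\|_*,\qquad\tau=\frac{d+\log n}{n}.$$

**Definition of the estimator.** Define coefficients $a_s(\rho)$ by

$$\pi_\rho(y)=\prod_{j=2}^p(y-\rho^j)=\sum_{s=0}^{p-1}a_s(\rho)y^s.$$

First compute

$$\hat\Sigma=\frac1n\sum_{t=1}^n\mathbf x_t\mathbf x_t^\top,\qquad \hat{\mathbf x}_t=\hat\Sigma^{-1/2}\mathbf x_t,\qquad \hat\rho=\frac{\sum_{t<n}\mathbf x_{t,1}\mathbf x_{t+1,1}}{\sum_{t\le n}\mathbf x_{t,1}^2},\qquad \hat\ell=\Big\lceil\frac{\log\tau}{(2p+2)\log\hat\rho}\Big\rceil .$$

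Then form the filtered covariate and a column vector of past features:

$$\hat V_t=\sum_{s=0}^{p-1}a_s(\hat\rho)\big(\hat{\mathbf x}_{t-s}-\hat\rho\,\hat{\mathbf x}_{t-s-1}\big),$$

$$\hat G_t=\big(1,\ \hat{\mathbf x}_{t-p},\ T_{t-p}\hat{\mathbf x}_{t-p},\ T_{t-p-1}\hat{\mathbf x}_{t-p},\ \dots,\ T_{t-2p}\hat{\mathbf x}_{t-p}\big).$$

Write $\operatorname{Av}_t$ for the average over $2p<t\le n-\hat\ell-p$. Let $\hat M$ be the vertical stack of the $p$ matrices

$$\operatorname{Av}_t\,T_{t+\ell}\,\hat G_t\hat V_t^\top,\qquad \ell=\hat\ell,\dots,\hat\ell+p-1 .$$

Let $\hat v$ be a leading unit right singular vector of $\hat M$, and put $\hat\theta=\hat\Sigma^{-1/2}\hat v$. If any step is undefined, put $\hat\theta=0$. For fixed $p$ and $n\ge d$, the procedure needs $O(nd^2)$ arithmetic operations and two matrix decompositions of size $O(d)$.

**Theorem 3.1.** *Assume (2.1) and (H1)–(H3). There are $c,C>0$, depending only on $\rho,L,p,B,\sigma$, such that if $\tau\le c$ and $b_d\le c$, then with probability at least $1-Cn^{-2}$,*

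$$\min_\pm\|\hat\theta\pm\theta\|_*\le C\,\tau^{\frac{p+1-\nu}{2p+2}}\sqrt{\log(1/\tau)}+2b_d .\tag{3.1}$$

In particular, let $\mathcal H=\mathcal H_d=\mathbb R^d$. In any case of Proposition 2.1, and for any $\epsilon>0$, a sufficiently large fixed $p$ gives the error $O(\tau^{1/2-\epsilon})$. The constant depends on the law outside the index only through $L$. Any fixed accuracy is therefore reached with $O(d)$ observations.

*Proof.* We use Lemmas 3.1–3.3 below.

Apply Gram–Schmidt orthonormalization for $\|\cdot\|_*$ to the basis. This leaves $\hat\rho$ unchanged and multiplies all the $\hat{\mathbf x}_t$ by one orthogonal matrix, so it does not change the procedure. We may thus assume $\mathbb E\mathbf x_0\mathbf x_0^\top=I$. Then $\theta_d$ has coordinates $\vartheta=\mathbb E[Z_0\mathbf x_0]$, and $|\vartheta|^2=1-b_d^2$.

Define $V_t,G_t$ as $\hat V_t,\hat G_t$, with $\mathbf x,\rho$ in place of $\hat{\mathbf x},\hat\rho$. Note that $G_t$ is $\mathcal F_{t-p}$-measurable and $V_t$ is independent of $\mathcal F_{t-p}$.

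**Step 1: Removing the estimated quantities.** Apply Lemma 3.3(i) on a $1/4$-net of the unit sphere, of size at most $9^d$, and in the directions $u_1$ and $\theta-\theta_d$. With probability at least $1-Cn^{-2}$,

$$\|\hat\Sigma-I\|+|\hat\rho-\rho|\le C\sqrt\tau,\qquad \frac1n\sum_{t=1}^n(Z_t-\vartheta^\top\mathbf x_t)^2\le2b_d^2 .\tag{3.2}$$

Call this event $\Omega$. For small $\tau$, on $\Omega$, $\hat\ell$ differs by at most one from the value computed with $\rho$. By a union bound over three values, we may replace it by a deterministic $\ell_0$ satisfying

$$\alpha:=\rho^{\ell_0}\asymp\tau^{1/(2p+2)},\qquad p+2\le\ell_0\le C\log(1/\tau).$$

The average $\operatorname{Av}_t$ then has at least $n/2$ terms.

Since $|T_t|\le1$, on $\Omega$ we have, for all unit vectors $u,v$ and $0\le s\le p$,

$$\operatorname{Av}_t(u^\top G_t)^2\le C,\qquad\operatorname{Av}_t(v^\top\mathbf x_{t-s})^2\le C.\tag{3.3}$$

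Let $M$ be the stack of the matrices $\operatorname{Av}_tT_{t+\ell}G_tV_t^\top$, $\ell_0\le\ell<\ell_0+p$. The filter coefficients are polynomials in $\rho$. Hence (3.2), (3.3) and the Cauchy–Schwarz inequality give $\|\hat M-M\|\le C\sqrt\tau$.

**Step 2: Stochastic term.** Fix one of these lags $\ell$ and unit vectors $u,v$. Set

$$D_t=(u^\top G_t)\big(T_{t+\ell}\,v^\top V_t-\mathbb E[T_{t+\ell}\,v^\top V_t\mid\mathcal F_{t-p}]\big).$$

By (H1) and $|T_{t+\ell}|\le1$, the second factor is conditionally centered and sub-Gaussian. Thus

$$\mathbb E[e^{yD_t}\mid\mathcal F_{t-p}]\le\exp\{C_0y^2(u^\top G_t)^2\},\qquad y\in\mathbb R .$$

Moreover, $D_t$ is $\mathcal F_{t+\ell}$-measurable. Put $q=\ell+p$. Successive conditioning within each residue class modulo $q$, followed by Hölder's inequality across the classes, gives

$$\mathbb E\exp\Big\{y\sum_tD_t-C_0qy^2\sum_t(u^\top G_t)^2\Big\}\le1 .$$

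Together with (3.3), this yields

$$\mathbb P(\{|\operatorname{Av}_tD_t|>s\}\cap\Omega)\le2e^{-cns^2/q}.$$

Take a union bound over $1/4$-nets for $u$ and $v$, which contain at most $e^{Cd}$ pairs, and over the $p$ lags. Outside an event of probability $Cn^{-2}$, replacing $T_{t+\ell}V_t$ by its conditional mean changes $M$ by at most $C\sqrt{\tau\log(1/\tau)}$ in operator norm.

**Step 3: The conditional mean has nearly rank one.** By Lemma 3.1(ii),

$$\mathbb E[T_{t+\ell}V_t\mid\mathcal F_{t-p}]=\gamma\rho^\ell\phi'_{\ell+p}(\rho^{\ell+p}Z_{t-p})\,\vartheta+R_{t,\ell},\qquad|R_{t,\ell}|\le C\alpha^{p+1},$$

where $\gamma>0$ depends only on $\rho$ and $p$. By (3.3),

$$\|\operatorname{Av}_tG_tR_{t,\ell}^\top\|\le C\alpha^{p+1}\le C\sqrt\tau.$$

Consequently,

$$\hat M=\gamma\,w\vartheta^\top+E,\qquad\|E\|\le C\sqrt{\tau\log(1/\tau)},\tag{3.4}$$

where $w$ is the stack of the vectors

$$w^{(\ell)}=\rho^\ell\operatorname{Av}_t\,G_t\,\phi'_{\ell+p}(\rho^{\ell+p}Z_{t-p}).$$

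**Step 4: Nondegeneracy of the signal.** We show that $|w|\ge c\alpha^\nu$. Fix a small constant $\epsilon_0>0$, and put $Q(z)=zA_{\nu-1}(z)$. By Lemma 3.3(ii), with probability at least $1-Cn^{-2}$, the averages of

$$Z_{t-p}^{2p},\qquad Q(Z_{t-p}),\qquad T_{t-p-i}\,Q(Z_{t-p})\quad(0\le i\le p)$$

are all within $\epsilon_0$ of their expectations.

Define $\beta_j=\operatorname{Av}_tG_tA_{j-1}(Z_{t-p})$. Expansion (3.9), with (3.3) and the bound on $\operatorname{Av}_tZ_{t-p}^{2p}$, gives

$$w^{(\ell_0+i)}=\sum_{j=1}^p\rho^{ij}\,\alpha^j\,\frac{\rho^{p(j-1)}\lambda_j}{(j-1)!}\,\beta_j+O(\alpha^{p+1}),\qquad0\le i<p,$$

with the remainder measured in Euclidean norm. The Vandermonde matrix $(\rho^{ij})$ is invertible. Therefore

$$\alpha^\nu|\lambda_\nu|\,|\beta_\nu|\le C\big(|w|+\alpha^{p+1}\big).\tag{3.5}$$

It remains to bound $|\beta_\nu|$ from below. If $\nu=1$, its first coordinate equals $1$. For any $\nu$, take the inner product of each of its $d$-dimensional blocks with $\vartheta$. By (3.2) and the Cauchy–Schwarz inequality, these inner products are within $C(\epsilon_0+b_d)$ of

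$$\mathbb EQ(Z)=\kappa_\nu\qquad\text{and}\qquad\mathbb E[T_{-i}Q(Z_0)],\quad0\le i\le p .$$

Here we used (3.7). Write $Q=\sum_{j=0}^\nu q_jA_j$, where $q_\nu=1$. Again by (3.7),

$$\mathbb E[T_{-i}Q(Z_0)]=\sum_{j=0}^\nu q_j\mu_j\rho^{ij}.$$

A second Vandermonde inversion shows that, for some $i\le\nu$, this has absolute value at least $c|\mu_\nu|$. Hence

$$|\beta_\nu|\ge c\big(\mathbf 1_{\{\nu=1\}}+|\kappa_\nu|+|\mu_\nu|\big)-C(\epsilon_0+b_d).$$

Since $|\lambda_\nu|\le C$, (H3) gives $|\lambda_\nu||\beta_\nu|\ge c\sigma$ when $\epsilon_0$ and $b_d$ are small. As $\nu\le p$, (3.5) now gives $|w|\ge c\alpha^\nu$ for small $\tau$.

**Step 5: Conclusion.** By (3.4) and Step 4, $\|\hat M\|\ge c\alpha^\nu$ for small $\tau$. We have $\hat v=\hat M^\top\hat u/\|\hat M\|$ for a unit vector $\hat u$. The distance from $\hat v$ to the line $\mathbb R\vartheta$ is therefore at most

$$\frac{\|E\|}{\|\hat M\|}\le C\alpha^{-\nu}\sqrt{\tau\log(1/\tau)}.$$

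Its distance to one of $\pm\vartheta/|\vartheta|$ is at most $\sqrt2$ times as large. Finally, $|\hat\theta-\hat v|\le C\sqrt\tau$ and $\big\|\theta_d/\|\theta_d\|_*-\theta\big\|_*\le2b_d$. This proves (3.1). ∎

We now prove the three lemmas. The first contains the main idea.

**Lemma 3.1.** (Stein identity for the filtered covariate) *Assume (H1), and use the coordinates of the preceding proof. Put*

$$S_t=\sum_{s=0}^{p-1}\rho^se_{t-s},\qquad\gamma=(1-\rho^2)\pi_\rho(\rho)>0.$$

*(i) For every polynomial $Q$ of degree at most $p$,*

$$\mathbb E[Q(S_t)V_t]=\gamma\,\mathbb E[Q'(S_t)]\,\vartheta .\tag{3.6}$$

*(ii) Under (H2), for $\ell\ge p+2$,*

$$\Big|\mathbb E[T_{t+\ell}V_t\mid\mathcal F_{t-p}]-\gamma\rho^\ell\phi'_{\ell+p}(\rho^{\ell+p}Z_{t-p})\,\vartheta\Big|\le C\rho^{\ell(p+1)}.$$

*Proof.* (i) Let $\boldsymbol\eta_t=\mathbf x_t-\rho\mathbf x_{t-1}$, so that $V_t=\sum_sa_s(\rho)\boldsymbol\eta_{t-s}$. Near $y=0$, expand

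$$\psi(y):=\frac{\mathbb E[e^{ye_0}\boldsymbol\eta_0]}{\mathbb Ee^{ye_0}}=\sum_{j\ge1}\psi_jy^j,\qquad\psi_1=\mathbb E[e_0\boldsymbol\eta_0]=(1-\rho^2)\vartheta .$$

Independence of the innovations gives

$$\frac{\mathbb E[e^{yS_t}V_t]}{\mathbb Ee^{yS_t}}=\sum_sa_s(\rho)\,\psi(\rho^sy)=\sum_{j\ge1}\pi_\rho(\rho^j)\,\psi_jy^j=\gamma\vartheta\,y+O(y^{p+1}),$$

because $\pi_\rho$ vanishes at $\rho^2,\dots,\rho^p$. Multiply by $\mathbb Ee^{yS_t}$ and compare the coefficients of $y^0,\dots,y^p$. This gives (3.6) for monomials, and hence for all $Q$.

(ii) By (2.2) and $Z_t=\rho^pZ_{t-p}+S_t$, the conditional mean is $\mathbb E[g(S_t)V_t]$, where $g(s)=\phi_\ell(y+\rho^\ell s)$ and $y=\rho^{\ell+p}Z_{t-p}$ is held fixed. Let $Q$ be the Taylor polynomial of $g$ at $0$ of degree $p$. By Lemma 3.2(ii), uniformly in $y$,

$$|g(s)-Q(s)|\le C\rho^{\ell(p+1)}|s|^{p+1},\qquad|g'(s)-Q'(s)|\le C\rho^{\ell(p+1)}|s|^p .$$

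For each unit vector $v$, (H1) gives $\mathbb E[|S_t|^{p+1}|v^\top V_t|]\le C$. Thus (3.6) holds for $g$ up to a vector of norm at most $C\rho^{\ell(p+1)}$. Finally, $\mathbb Eg'(S_t)=\rho^\ell\phi'_{\ell+p}(y)$. ∎

**Lemma 3.2.** (Long-lag expansions) *Assume (H1) and (H2).*

*(i) For $j\ge1$,*

$$\mathbb E[A_j(Z_t)\mid\mathcal F_{t-1}]=\rho^jA_j(Z_{t-1}),\qquad\mathbb E[ZA_{j-1}(Z)]=\kappa_j.\tag{3.7}$$

*(ii) For $\ell\ge p+2$, the functions $\phi_\ell$ and $\Lambda$ have $p+1$ continuous derivatives, bounded uniformly in $\ell$.*

*(iii) For $\ell\ge p+2$, uniformly in $z$,*

$$\phi_\ell(\rho^\ell z)=\sum_{j=0}^p\frac{\lambda_j\rho^{\ell j}}{j!}A_j(z)+O\big(\rho^{\ell(p+1)}(1+|z|)^{p+1}\big),\tag{3.8}$$

$$\phi_\ell'(\rho^\ell z)=\sum_{j=0}^{p-1}\frac{\lambda_{j+1}\rho^{\ell j}}{j!}A_j(z)+O\big(\rho^{\ell p}(1+|z|)^p\big).\tag{3.9}$$

*Proof.* (i) Compare coefficients in

$$\frac{\mathbb E[e^{yZ_t}\mid\mathcal F_{t-1}]}{\mathbb Ee^{yZ}}=\frac{e^{\rho yZ_{t-1}}}{\mathbb Ee^{\rho yZ}},\qquad\frac{\mathbb E[Ze^{yZ}]}{\mathbb Ee^{yZ}}=\frac{d}{dy}\log\mathbb Ee^{yZ}.$$

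(ii) The claim for $\phi_\ell$ is immediate under (H2)(a). Under (H2)(b), $\rho^se_{-s}$ has a density of variation at most $B\rho^{-s}$. Convolution with it turns a bounded function into one with a bounded weak derivative. After $p+2$ convolutions there are $p+2$ bounded weak derivatives, and further convolutions preserve the bounds.

Since $\Lambda(y)=\mathbb E\phi_\ell(y+\rho^\ell Z)$, the claim for $\Lambda$ follows, together with the identity $\lambda_j=\mathbb E\phi_\ell^{(j)}(\rho^\ell Z)$.

(iii) The generating function of the $A_j$ shows that every polynomial $g$ of degree at most $q$ satisfies

$$g(az)=\sum_{j=0}^q\frac{a^j}{j!}\,\mathbb E[g^{(j)}(aZ)]\,A_j(z).$$

Now let $g$ have a bounded derivative of order $q+1$. Its Taylor remainder $R$ at zero satisfies $|R^{(j)}(y)|\le C|y|^{q+1-j}$. The same identity therefore holds with error $O(a^{q+1}(1+|z|)^{q+1})$. Take $a=\rho^\ell$ and $(g,q)=(\phi_\ell,p)$ or $(\phi_\ell',p-1)$. ∎

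**Lemma 3.3.** (Scalar averages) *Assume (H1) and (H2).*

*(i) If $\|u\|_*=1$, $j\in\{0,1\}$ and $0<s\le1$, then*

$$\mathbb P\Big(\Big|\sum_{t=1}^{n-j}\big(\langle u,X_t\rangle\langle u,X_{t+j}\rangle-\rho^j\big)\Big|>ns\Big)\le2e^{-cns^2}.$$

*(ii) Let $Q$ have degree at most $2p$ and bounded coefficients. Let $\xi_t=Q(Z_t)$ or $\xi_t=T_{t-i}Q(Z_t)$, with $0\le i\le p$. Then*

$$\mathbb E\Big|\frac1N\sum_{t=1}^N(\xi_t-\mathbb E\xi_t)\Big|^4\le CN^{-2}.$$

*Proof.* (i) The Hanson–Wright inequality [23] states that, for a vector $\zeta$ of independent centered variables with bounded sub-Gaussian norms,

$$\mathbb P(|\zeta^\top A\zeta-\mathbb E\zeta^\top A\zeta|>y)\le2\exp\{-c\min(y^2/\|A\|_F^2,\ y/\|A\|)\}.$$

Our sum is a centered quadratic form in the variables $\langle u,\eta_t\rangle$. Its matrix has rank at most $n$ and norm at most $(1-\rho)^{-2}$. Apply the inequality after truncating the infinite past, and pass to the limit.

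(ii) We treat $\xi_t=T_{t-i}Q(Z_t)$; the other case corresponds to $f\equiv1$. We have $\mathbb E[\xi_t\mid\mathcal F_{t-i}]=T_{t-i}\tilde Q(Z_{t-i})$ for a polynomial $\tilde Q$ of the same kind. For $j\ge1$, it follows that

$$\mathbb E[\xi_t\mid\mathcal F_{t-i-j}]=g_j(\rho^jZ_{t-i-j}),\qquad g_j(y)=\mathbb E(\phi\tilde Q)(y+W_j).$$

Uniformly in $j$,

$$|g_j(y)-g_j(0)|\le C|y|^{1/2}(1+|y|)^{2p+1}.$$

Under (H2)(a), this follows from the mean value theorem. Under (H2)(b), the densities of $W_j$ and $y+W_j$ are within $B|y|$ in $L^1$, and it follows from the Cauchy–Schwarz inequality.

Hence $\|\mathbb E[\xi_t\mid\mathcal F_{t-j}]-\mathbb E\xi_t\|_{L^4}\le C\rho^{j/2}$. Write

$$\xi_t-\mathbb E\xi_t=\sum_{j\ge0}\big(\mathbb E[\xi_t\mid\mathcal F_{t-j}]-\mathbb E[\xi_t\mid\mathcal F_{t-j-1}]\big).$$

For fixed $j$, the summands are martingale differences in $t$. By Burkholder's inequality, their sum over $t\le N$ has $L^4$ norm at most $C\sqrt N\rho^{j/2}$. Summing over $j$ completes the proof. ∎

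## 4. Consistency of the local linear method with fixed and *k*NN bandwidths

### 4.1. Estimators and additional assumptions

The model is now fixed, and $d=d_n$ satisfies $d_n/n\to0$ and $b_{d_n}\to0$. Compute $\hat\theta$ from the first $n_1=\lfloor n/3\rfloor$ observations. Let $\delta_n$ be the right side of (3.1) for that sample size.

For a target $x$, put $z=\langle\theta,x\rangle$ and $r(x)=m(z)$. For $n/2<i\le n$ and a bandwidth $H$, define

$$\hat U_i=\langle\hat\theta,X_i-x\rangle,\qquad K_i=K(|\hat U_i|/H),\qquad s_j=\sum_iK_i\hat U_i^j,$$

$$\hat r_n(x;H)=\sum_i\omega_iY_i,\qquad\omega_i=\frac{K_i(s_2-s_1\hat U_i)}{s_0s_2-s_1^2}.$$

The estimate is set to zero if it is undefined. Given integers $k_n$, let $h_n=k_n/n$, and let $H_{n,k}$ be the $k_n$th smallest of the $|\hat U_i|$.

**(B1) Local regularity.** Near $z$, $m$ has a bounded second derivative and $Z$ has a density bounded above and away from zero. The errors are centered and sub-Gaussian.

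**(B2) Kernel.** $K$ is bounded, nonnegative, zero on $(1,\infty)$, and bounded away from zero on $[0,u_0]$ for some $u_0>0$.

**(B3) Neighborhood size.** $h_n\to0$ and $\delta_n\sqrt{\log n}=o(h_n)$.

### 4.2. Convergence rate

**Theorem 4.1.** *Assume (2.1), (H1)–(H3), (B2) and (B3). For almost every $x$ under the law of $X_0$ at which (B1) holds, and for both $H=h_n$ and $H=H_{n,k}$,*

$$\hat r_n(x;H)-r(x)=O_{\rm a.co.}\Big(h_n^2+\sqrt{\frac{\log n}{k_n}}+\delta_n\sqrt{\log n}\Big).\tag{4.1}$$

*In particular, suppose that $b_d=O(d^{-s})$ with $s>2$, and that $p$ is large enough for*

$$\frac{s}{2s+1}\Big(1-\frac{\nu}{p+1}\Big)>\frac25 .$$

*Then $d_n\asymp n^{1/(2s+1)}$ and $k_n\asymp n^{4/5}(\log n)^{1/5}$ give the rate $(\log n/n)^{2/5}$.*

*Proof.* Write $h=h_n$ and $k=k_n$. All the exceptional events below have summable probabilities.

**Step 1: Error in the projected covariates.** The estimator does not depend on the sign of $\hat\theta$. Choose the sign attaining the minimum in (3.1), and put $v=\hat\theta-\theta$. Then $v$ is $\mathcal F_{n_1}$-measurable, and $\|v\|_*\le\delta_n$ outside an event of probability $O(n^{-2})$. For $i>n/2$,

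$$\langle v,X_i\rangle=\rho^{i-n_1}\langle v,X_{n_1}\rangle+\sum_{j=0}^{i-n_1-1}\rho^j\langle v,\eta_{i-j}\rangle .$$

The sum is conditionally sub-Gaussian with scale at most $L\|v\|_*$. For the first term, $v$ lies in the deterministic space $\mathcal H_d+\mathbb R\theta$. Hence $|\langle v,X_{n_1}\rangle|\le\|v\|_*\chi$ for a variable $\chi$ with $\mathbb E\chi^2\le d+1$, and $\mathbb P(\rho^{n/6}\chi>1)$ is summable.

For large $C$, (H1) also gives

$$\int\mathbb P\big(|\langle v,x\rangle|>C\|v\|_*\sqrt{\log n}\big)\,\mathbb P_{X_0}(dx)\le2n^{-2}.$$

By Fubini's theorem, the integrands are summable for almost every $x$. Thus

$$\max_i|\hat U_i-(Z_i-z)|=O_{\rm a.co.}(\delta_n\sqrt{\log n}),\tag{4.2}$$

and this bound is $o(h)$ by (B3).

**Step 2: Local counts.** Let $J$ be a deterministic interval near $z$ with $|J|\asymp h$. We claim that, with probability $1-O(n^{-2})$,

$$cn|J|\le\#\{n/2<i\le n:Z_i\in J\}\le Cn|J|,\tag{4.3}$$

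where $c,C$ depend only on the density bounds.

Let $Z_i'=\sum_{j<q}\rho^je_{i-j}$, with $q$ a large multiple of $\log n$. Then $\mathbb P(|Z_i-Z_i'|>1/n)\le n^{-4}$. The $Z_i'$ are independent within each residue class modulo $q$. They fall in $J$, enlarged or shrunk by $1/n$, with probability comparable to $|J|$. Chernoff's bound in each class gives a total failure probability of at most $4q\,e^{-cn|J|/q}$. By (B3), $nh\ge\sqrt n$ eventually, which proves (4.3).

**Step 3: Radius and denominator.** Apply (4.3) to a short and a long interval centered at $z$. Together with (4.2), this gives $c_1h\le H_{n,k}\le C_1h$, for constants $c_1\le1\le C_1$.

Consider any $H\in[c_1h,C_1h]$. At most $Ck$ of the weights $K_i$ are nonzero. Each of the intervals $z\pm[u_0c_1h/4,\ u_0c_1h/2]$ contains at least $ck$ of the $Z_i$. By (4.2), these observations have $K_i\ge c$, and the $\hat U_i$ of the two groups are at least $ch$ apart. Hence

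$$s_0s_2-s_1^2=\frac12\sum_{i,j}K_iK_j(\hat U_i-\hat U_j)^2\ge ck^2h^2 .$$

It follows that $\max_i|\omega_i|\le C/k$ and $\sum_i|\omega_i|\le C$.

**Step 4: Bias and noise.** Whenever $\omega_i\ne0$, (B1) and (4.2) give

$$m(Z_i)=m(z)+m'(z)\hat U_i+O\big(h^2+\delta_n\sqrt{\log n}\big).$$

Since $\sum_i\omega_i=1$ and $\sum_i\omega_i\hat U_i=0$, only the remainder contributes to the bias.

The errors $\varepsilon_i$, $i>n/2$, are independent of the weights, and $\sum_i\omega_i^2\le C/k$. Therefore $\sum_i\omega_i\varepsilon_i=O_{\rm a.co.}(\sqrt{\log n/k})$. This proves (4.1).

With the stated choices, $\delta_n=O(n^{-2/5-\epsilon})$ for some $\epsilon>0$. Thus (B3) holds and the last term of (4.1) is negligible. ∎

## 5. Lower bounds

### 5.1. Optimality of the exponent

For $\nu=1$ and $\mathcal H=\mathcal H_d$ of fixed dimension, Theorem 3.1 gives the rate $n^{-p/(2p+2)}$ up to logarithms. In the generality of that theorem, no estimator has a better exponent.

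**Theorem 5.1.** *Let $0<\rho\le1/4$, $p\ge1$, $\mathcal H=\mathbb R^2$, $f=\tanh$ and $\varepsilon_t\sim N(0,1)$. There are an innovation law and constants $L,B,\sigma,c>0$ with the following property. For each large $n$, there are two pairs $(\theta,m)$ satisfying (H1)–(H3) with $\nu=1$ such that, for every estimator $\tilde\theta$, under at least one of them,*

$$\mathbb P\Big(\min_\pm\|\tilde\theta\pm\theta\|_*\ge c\,n^{-p/(2p+2)}\Big)\ge\frac14 .$$

*Proof.* **Step 1: The design.** Let the $J_t$ be independent and uniform on $\{-1,0,1\}$, and put

$$\eta_t=\sqrt{1-\rho^2}\,\Big(\sqrt{3/2}\,J_t,\ (3J_t^2-2)/\sqrt2\Big).$$

Then $X_0=(X^{(1)},X^{(2)})$ is bounded, has identity covariance, and (H1) holds.

Fixing the digits $J_0,\dots,J_{-j+1}$ confines $X^{(1)}$ to one of $3^j$ intervals. If two digit strings first differ at position $s$, their intervals are at least $c\rho^s$ apart, because $1-2\rho/(1-\rho)\ge1/3$.

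On each interval, define $\chi$ to be the corresponding value of $\sum_{s<j}\rho^s\eta^{(2)}_{-s}$. For strings that first differ at position $s$, these values differ by at most $C\rho^s$. Extend $\chi$ continuously, linearly on the middle third of each gap and by constants elsewhere. Then mollify at a small multiple of the scale $\rho^j$, which leaves its values on the intervals unchanged. The resulting function is bounded uniformly in $j$ and satisfies

$$|\chi(X^{(1)})-X^{(2)}|\le C\rho^j,\qquad\|\chi^{(i)}\|_\infty\le C\rho^{-j(i-1)}\quad(1\le i\le p+1).$$

**Step 2: Two models.** Choose $j$ with $\rho^j\le n^{-1/(2p+2)}<\rho^{j-1}$, and put $\delta=c_1\rho^{jp}$. Consider

$$\theta_0=(1,0),\quad m_0(z)=z+\delta\chi(z),\qquad\text{and}\qquad\theta_1=\frac{(1,\delta)}{\sqrt{1+\delta^2}},\quad m_1(z)=\sqrt{1+\delta^2}\,z .$$

Both links have uniformly bounded derivatives of orders $1,\dots,p+1$, and slope at least $1/2$. The function $y\mapsto\mathbb E\tanh(y+\varepsilon_0)$ has bounded derivatives and a positive slope, and $m(Z)$ is uniformly bounded. Hence (H2)(a) holds and $\lambda_1\ge\sigma$, uniformly in $n$.

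**Step 3: Testing bound.** The two models have the same covariate law, and their regression functions differ by at most $C\delta\rho^j$. Their Kullback–Leibler divergence is thus at most $Cn\delta^2\rho^{2j}\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The indices are at least $\delta/2$ apart up to sign, so Le Cam's two-point argument gives the result. ∎

### 5.2. Dependence of the covariates alone is not enough

For Gaussian innovations, Proposition 2.1 covers every nonconstant link. For other innovations, the link can erase all serial dependence from the responses. The following construction adapts moment matching in a hidden direction [24] and the use of periodic links [25]. We analyze it by the low-degree method [26].

**Theorem 5.2.** *Fix $\rho\in(0,1)$ and an integer $q\ge2$. There are a cosine link and, for each $d$, models (2.1) indexed by unit vectors $\theta\in\mathbb R^d$, with the following properties.*

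*(i) The covariates have identity covariance, (H1) and (H2) hold with constants independent of $d$ and $\theta$, and the responses are i.i.d.*

*(ii) Let $\mathbb P$ be the law of the data when $\theta$ is uniform on the sphere. Under $\mathbb Q$, let the covariates be the Gaussian autoregression with the same covariances, and let the responses have the same law as before but be independent of the covariates. Let $F$ be any polynomial of degree at most $D$ in the covariates whose coefficients are square-integrable functions of the responses. If $a=\sqrt{D/d}\le c$, then*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\big(e^{Ca+Cna^{q+1}}-1\big)\operatorname{Var}_{\mathbb Q}F .\tag{5.1}$$

*In particular, the difference of the means is negligible relative to the null standard deviation when $D=o(d)$ and $n=o((d/D)^{(q+1)/2})$.*

*Proof.* **Step 1: Construction.** Let $\xi=\xi'+\sum_{i=1}^{q+1}U_i$, with independent summands. The $U_i$ are uniform on $[-\pi/\omega,\pi/\omega]$, and $\xi'$ is supported on the $q+1$ Gauss–Hermite nodes.

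Choose the weights of $\xi'$ so that $\xi$ has the standard normal moments of orders $0,\dots,q$. As $\omega\to\infty$, this linear system tends to an invertible Vandermonde system whose solution consists of the positive Gauss weights. We fix $\omega$ large enough for the weights to be positive. Then $\xi$ is bounded and has a density of bounded variation.

With independent copies $\xi_t$, standard Gaussian vectors $g_t$ and standard normal errors, set

$$\zeta_t=\xi_t\theta+(I-\theta\theta^\top)g_t,\qquad\eta_t=\sqrt{1-\rho^2}\,\zeta_t,\qquad m(z)=\cos\big(\omega z/\sqrt{1-\rho^2}\big).$$

The phase $\Phi_t=\omega Z_t/\sqrt{1-\rho^2}\bmod2\pi$ is uniform given $\mathcal F_{t-1}$. The phases are therefore i.i.d., and (i) follows.

**Step 2: A one-dimensional bound.** Let $\mathsf h_j$ be the orthonormal Hermite polynomials. By Cramér's inequality, they are bounded on compact sets uniformly in $j$. Put $\varphi_j(y)=\mathbb E[\mathsf h_j(\xi)e^{iy\xi}]$. We claim that, for small $a\ge0$ and all real $y$,

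$$\Psi_a(y):=\sum_{j\ge0}a^j\sum_{l\in\mathbb Z}|\varphi_j(y+\omega l)|^2\le1+Ca^{q+1}.\tag{5.2}$$

Let $\Phi=\omega\xi\bmod2\pi$. By Parseval's identity, the inner sum equals

$$\mathbb E\big|\mathbb E[\mathsf h_j(\xi)e^{iy\xi}\mid\Phi]\big|^2,$$

which is at most $C$.

The characteristic function of $\xi$ has a zero of order at least $q+1$ at every nonzero multiple of $\omega$. Thus, conditionally on $\Phi$, the moments of $\xi$ up to order $q$ are still standard normal. The inner sum is consequently at most $1-y^2+C|y|^3$ for $j=0$ and $|y|\le1$, and at most $Cy^2$ for $1\le j\le q$. Hence, for $|y|\le1$,

$$\Psi_a(y)\le1-y^2+C|y|^3+Cay^2+Ca^{q+1}.$$

This proves (5.2) on a fixed interval $|y|\le y_*$.

For $y_*\le|y|\le\omega/2$, write $\operatorname{sinc}u=\sin u/u$ and use $\sum_l\operatorname{sinc}^2(u+\pi l)=1$. We get

$$\Psi_0(y)\le\sum_l\operatorname{sinc}^4(\pi y/\omega+\pi l)\le\max_l\operatorname{sinc}^2(\pi y/\omega+\pi l)\le1-c.$$

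So $\Psi_a(y)\le1-c+Ca\le1$ for small $a$. Periodicity completes the proof of (5.2).

**Step 3: Orthogonal expansion.** Averaging $F$ over the errors preserves both means and does not increase its null variance. We may therefore take its coefficients to be functions of the phases. We may also allow $F$ to depend on $X_0$.

Under $\mathbb Q$, the vectors $X_0,\zeta_1,\dots,\zeta_n$ are independent standard Gaussians, and the phases are independent of them. Products of multivariate Hermite polynomials in these vectors with the characters $\exp(i\sum_tl_t\Phi_t)$, $l\in\mathbb Z^n$, form an orthonormal basis.

Let $\mathcal S$ be the sum of the squared moduli of the $\mathbb P$-means of the basis elements of Hermite degree at most $D$. By the Cauchy–Schwarz inequality, the left side of (5.1) is at most $(\mathcal S-1)\operatorname{Var}_{\mathbb Q}F$.

To compute $\mathcal S$, note that modulo $2\pi$,

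$$\sum_{t=1}^nl_t\Phi_t=y_0Z_0+\sum_{t=1}^ny_t\xi_t,\qquad y_t=\omega l_t+\rho y_{t+1}\quad(1\le t\le n),$$

where $y_{n+1}=0$ and $y_0=\rho y_1/\sqrt{1-\rho^2}$. For a multi-index $\beta\in\mathbb N^d$, the Hermite generating function gives

$$\mathbb E[\mathsf h_\beta(\zeta_t)\mid\xi_t,\theta]=\sqrt{|\beta|!/\beta!}\;\theta^\beta\,\mathsf h_{|\beta|}(\xi_t),$$

where $|\beta|$ is the total degree. The same formula holds for $(X_0,Z_0)$. With $\theta'$ an independent copy of $\theta$, the multinomial theorem now yields

$$\mathcal S=\sum_{j_0+\dots+j_n\le D}\mathbb E\langle\theta,\theta'\rangle^{j_0+\dots+j_n}\sum_{l\in\mathbb Z^n}\big|\mathbb E[\mathsf h_{j_0}(Z_0)e^{iy_0Z_0}]\big|^2\prod_{t=1}^n|\varphi_{j_t}(y_t)|^2 .$$

**Step 4: Summation.** For $1\le j\le D$, we have $0\le\mathbb E\langle\theta,\theta'\rangle^j\le(j/d)^{j/2}\le a^j$. Insert this bound and remove the restriction on the total degree.

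Since $Z_0$ is bounded, the sum over $j_0$ is at most $1+Ca$, uniformly in $y_0$. Next, $y_t$ depends only on $l_t,\dots,l_n$. We may thus sum successively over $(j_1,l_1),\dots,(j_n,l_n)$, applying (5.2) each time. This gives

$$\mathcal S\le(1+Ca)(1+Ca^{q+1})^n,$$

and (5.1) follows. ∎

## 6. Discussion

The proof of Theorem 3.1 uses dependence twice. First, the innovations enter the index at the different scales $1,\rho,\rho^2,\dots$. Cumulants of different orders scale differently, so a filter can remove the non-Gaussian terms without estimating them. Second, dependence between the responses ensures that a signal remains after this filtering, even when the low-order average derivatives vanish.

The common scalar coefficient $\rho$ is a real restriction. It makes the index an autoregression in its own right, and we do not treat general autoregressive operators. The order $p$ and the dimension $d$ are chosen in advance, and we have not studied their data-driven selection.

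The lower bounds also have limits. Theorem 5.1 does not determine the optimal rate for large $\rho$, for $\nu>1$, or jointly in $d$ and $n$. Theorem 5.2 concerns low-degree tests, so it is evidence of computational hardness and not an unconditional bound for all algorithms.

## 7. Conclusions

For scalar autoregressions with sub-Gaussian innovations, serial dependence supplies the Stein identity for which fast single-index methods normally assume a Gaussian design. Under (H2) and (H3), the index can be recovered in polynomial time from a number of observations linear in the dimension, without knowing the link or the innovation law. For a sufficiently regular functional index, and under the local conditions of Section 4, fixed-bandwidth and *k*NN local linear smoothing then attain the same almost complete rate as with the oracle semi-metric.
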